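# Constant-Size Clusters Suffice for k-Means with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Euclidean $k$-means with uniform label noise: each point keeps the label of its optimal cluster with probability $\gamma$, and otherwise receives a uniformly random label. Gamlath, Lattanzi, Norouzi-Fard and Svensson (2022) obtained a $(1+O(1/\log n))$-approximation when $\gamma\ge 1/\log n$ and every optimal cluster has at least $\max(\log^{200}n,\,k^{200}\log n)$ points. We remove both assumptions. If the smallest optimal cluster has $s$ points, our polynomial-time algorithm has expected approximation ratio $1+O(1/(\gamma^2s))$, whatever the number of points, the number of clusters and the dimension. The exponent is optimal: unless $\mathrm{NP}=\mathrm{RP}$, the ratio $1+O((\gamma^2s)^{-1-\eta})$ is unattainable for every $\eta>0$, even for $k=2$.

**Keywords:** $k$-means, noisy labels, hardness of approximation.

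## 1. Introduction

Given $n$ points $P\subset\mathbb R^d$, the $k$-means problem asks for a set $C$ of at most $k$ centers minimizing $\mathrm{cost}(P,C)=\sum_{p\in P}\min_{c\in C}\|p-c\|^2$. The problem is APX-hard (Awasthi et al., 2015), and the best ratio we know of is about $3.694$ (Anand et al., 2026). It is natural to ask how much unreliable side information helps.

Gamlath et al. (2022) introduced the *uniform stochastic noise model* to study this question. An optimal partition $O_1,\dots,O_k$ is fixed. Independently, each $p\in O_i$ receives the label $\ell(p)=i$ with probability $\gamma=1-\varepsilon$, and a uniform label from $[k]$ with probability $\varepsilon$. The algorithm sees $P$, $k$, $\varepsilon$ and the labels. Their Theorem 4.1 gives ratio $1+O(1/\log n)$ with probability $1-1/n$, provided that $\gamma\ge1/\log n$ and $|O_i|\ge\max(\log^{200}n,k^{200}\log n)$ for all $i$. In particular it needs $k\le n^{1/201}$.

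**Our results and overview of techniques.** Let $s$ be a lower bound on the sizes of the optimal clusters. We show that the ratio can be bounded in terms of $\gamma^2s$ alone.

**Theorem 1.1** *(Informal version of Theorem 4.1) In the uniform stochastic noise model, expected approximation ratio $1+O(1/(\gamma^2s))$ is achievable in polynomial time. For every $R\ge1$, ratio $1+O(R^2/(\gamma^2s))$ is achievable with probability $1-2^{-R}$.*

For instance, with 99% noise, clusters of a large constant size give a $1.01$-approximation, even when $k=\Theta(n)$. Taking $R=\lceil\log_2 n\rceil$ yields the full conclusion of Gamlath et al. as soon as $s\ge\log^5n$, for every $k$.

**Theorem 1.2** *(Informal version of Theorem D.1) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has ratio $1+O((\gamma^2s)^{-1-\eta})$ for a constant $\eta>0$. This holds for $k=2$, both for constant $\gamma$ and for $\gamma$ polynomially small in $s$.*

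So neither the exponent of $s$ nor that of $\gamma$ can be improved. The lower bound leaves room for factors $(\gamma^2s)^{o(1)}$. We do not treat the proportional noise model of Gamlath et al.

With clusters of constant size, a constant fraction of the clusters have useless labels, so a union bound over clusters is unavailable. We instead allow estimates to be wrong and bound the resulting damage. There are three ingredients.

1. We compute, without labels, a radius $\rho(p)$ that bounds how far $p$ can be from its optimal center. A point may only influence estimates within distance $O(\rho(p))$. The total variance over all $k$ labels is then $O(\sum_p\rho(p)^2/\gamma^2)$.
2. Each estimate comes with a weight that reflects the cost of discarding it. Wrong estimates have small expected weight, so a greedy rule can select $k$ centers.
3. When $\sum_p\rho(p)^2$ is much larger than OPT, most of this sum comes from dense, isolated groups of points. We decide the labels of such groups as a whole, which removes their variance.

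**Related work.** We know of no published improvement of the stochastic result of Gamlath et al. Ergun et al. (2022) and Nguyen et al. (2023) allow adversarial labels, but need an error rate below $1/2$ in each cluster, and their ratio does not tend to $1$ at a fixed error rate. Noisy advice has also been studied for Max-Cut and other constraint satisfaction problems (Cohen-Addad et al., 2024; Ghoshal et al., 2025) and for graph clustering (Fichtenberger et al., 2025).

Several of our tools are borrowed. Subtracting the expected noise inside a bounded region is the approach of Gamlath et al., and per-point unbiased weights appear in Natarajan et al. (2013). The radii and the greedy choice of disjoint balls follow Mettu and Plaxton (2003). Cheap clusters and their dense cores come from Awasthi et al. (2010). Lemma 2.1(a) is a form of resilience (Steinhardt et al., 2018), and Lemma 2.1(b) is the group version of Hartigan's rule (see Telgarsky and Vattani, 2010). Our reduction encodes cuts by incidence vectors, as in Aloise et al. (2009). Earlier lower bounds with advice (Ergun et al.; Ghoshal et al.) enumerate the advice and rely on exponential-time hypotheses, whereas ours samples it.

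## 2. Estimating One Center

Put $\delta=1/(\gamma^2s)$, and write $X\lesssim Y$ for $X=O(Y)$ with an absolute constant. We always also run a constant-factor approximation (Kanungo et al., 2004) and keep the cheapest solution. Hence we may assume that $k\ge2$, that $\mathrm{OPT}>0$, and that $\delta$ is below a small absolute constant. Real operations, including square roots and exponentials, have unit cost.

Let $n_i=|O_i|$, let $o_i$ be the centroid of $O_i$, and let $\varphi_i=\mathrm{cost}(O_i,o_i)$. The $o_i$ are distinct, and every point lies in the cluster of a nearest center. Define
$$\mathrm{dist}(x)=\min_i\|x-o_i\|,\qquad D_i=\min_{j\ne i}\|o_i-o_j\|,\qquad \Delta_i(Q)=\sum_{q\in Q}\big(\|q-o_i\|^2-\mathrm{dist}(q)^2\big).$$
We call $f^*=\min_i n_iD_i^2$ the *price*, and assume for now that a value $f\in[f^*,2f^*]$ is known. The *radius* $\rho(x)>0$ of $x\in\mathbb R^d$ is defined by
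$$\sum_{p\in P}\big(\rho(x)^2-\|p-x\|^2\big)_+=f.$$
Let $\mathrm{mass}(S)=\sum_{p\in S}\rho(p)^2$ and $M_i=n_i\rho(o_i)^2$. Appendix A proves the following consequences of optimality.

**Lemma 2.1** *Let $Q\subseteq P\setminus O_i$.*

- *(a) If $m\in[0,5]^P$ is supported on $O_i\cup Q$ and has sum $W$, then $\|\sum_pm_p(p-o_i)\|^2\le5W(f+\Delta_i(Q))$.*
- *(b) $\|\sum_{q\in Q}(q-o_i)\|^2\le(n_i+|Q|)\Delta_i(Q)$.*
- *(c) The function $\rho$ is 1-Lipschitz, $\mathrm{dist}(x)\le2\rho(x)$, and $\rho(x)^2\ge f/n$. For $p\in P$, $\rho(p)^2\le f$ and $\mathrm{dist}(p)^2\le f^*$.*
- *(d) $f/8\le M_i\le f+\varphi_i$ and $\mathrm{mass}(O_i)\le2f+4\varphi_i$.*

We place each point in an independent uniform batch $\pi(p)\in\{0,\dots,4\}$ and define the *raw weights*
$$w^b_{p,i}=\frac5\gamma\,\mathbf 1[\pi(p)=b]\Big(\mathbf 1[\ell(p)=i]-\frac\varepsilon k\Big).$$
Let $\lambda_{p,i}=\Pr[\ell(p)=i]$, so that $\lambda_{p,i}\le\mathbf 1[p\in O_i]+1/k$ and $\sum_i\lambda_{p,i}=1$. Then
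$$\mathbb E\,w^b_{p,i}=\mathbf 1[p\in O_i],\qquad \mathbb E\,(w^b_{p,i})^2\le5\lambda_{p,i}/\gamma^2,\qquad |w^b_{p,i}|\le5/\gamma.\tag{1}$$
Given $\pi$, the weights of a fixed label are independent, with means $5\cdot\mathbf 1[\pi(p)=b,\ p\in O_i]$ and variances at most $25\lambda_{p,i}/\gamma^2$. We will later overwrite some weights, so we state the estimation problem more generally.

**Definition 2.2** *An* instance for label $i$ *consists of independent variables $w_p^b$ ($p\in P$, $1\le b\le4$) with means $m_p^b\in[0,5]$, a number $V$, and a set $Q\subseteq P\setminus O_i$, such that:*

- *$|w^b_p-m^b_p|\le5/\gamma$, and $\sum_p\mathrm{Var}(w_p^b)\rho(p)^2\le V$ for each $b$;*
- *the means vanish outside $O^+=O_i\cup Q$, and $\|p-o_i\|\le3\rho(p)$ for all $p\in O^+$.*

*Put $N=|O^+|$, $M=N\rho(o_i)^2$, $\Delta=\Delta_i(Q)$ and $\mathrm{bias}=\|\sum_pm_p^4(p-o_i)\|^2/N$. The instance is* balanced *if*
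$$\Big|\sum_{p\in O^+:\ \rho(p)\ge h}(m_p^b-1)\Big|\le N/100\qquad\text{for all }b\text{ and }h.$$

The estimator sees only $P,f,s$ and the $w^b_p$. It returns a *candidate* $c$ with a weight $\tau\ge f/16$, or nothing, in which case we set $\tau=0$. The label is *good* if there is a candidate with $\|c-o_i\|\le\rho(o_i)$ and $\tau\ge M/4$. The *loss* is $\Lambda=N\|c-o_i\|^2$ if the label is good, and $\Lambda=M+\tau$ otherwise. In both cases $\Lambda\le M+\tau$.

**Theorem 2.3** *There is a polynomial-time algorithm* OneCenter *such that:*

- *(a) $\mathbb E\,\tau\lesssim V/s+\min\{M+\Delta,\ \sum_pm_p^4\rho(p)^2\}$, and hence $\mathbb E\,\Lambda\lesssim V/s+\Delta+M$;*
- *(b) on balanced instances, $\mathbb E\,\Lambda\lesssim V/s+\Delta+\mathrm{bias}$.*

The algorithm guesses $\tau\approx M$, finds a typical radius of the cluster, locates the cluster roughly with a Gaussian kernel, and then takes two local averages. Appendix B gives the details.

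## 3. Selecting k Centers

Scan $P$ by increasing radius, and keep the closed ball $B_x$ of radius $9\rho(x)$ around $x$ if it is disjoint from the balls kept so far. Each kept ball contains an optimal center, so their number $k_0$ is at most $k$. Each is given a *default* $z_x\in B_x$.

The procedure Select takes the heaviest candidate in each kept ball, or the default if the ball has no candidate. It then adds the $k-k_0$ heaviest remaining candidates, or all of them if fewer remain. Ties are broken by label. Call the result $C_1$.

**Lemma 3.1** *Every $y\in\mathbb R^d$ is within $55\rho(y)$ of $C_1$. Moreover, for every $J\subseteq[k]$,*
$$\sum_{i\notin J}\mathrm{cost}(O_i,C_1)\le\sum_{i\notin J}\varphi_i+O\Big(\sum_{i\notin J}\Lambda_i+\sum_{i\in J}\tau_i\Big).$$

**Proof** The ball of any $p\in P$ meets a kept ball of no larger radius, so $p$ is within $27\rho(p)$ of $C_1$. Any $y$ has a point $p\in P$ within $\rho(y)$, and $\rho(p)\le2\rho(y)$. This proves the first claim. It follows that $\mathrm{cost}(O_i,C_1)\le\varphi_i+55^2M_i$ for all $i$.

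Since $\rho$ is 1-Lipschitz,
$$\text{if $i$ is good and }\|o_i-x\|\le4\rho(x),\text{ then its candidate lies in }B_x.\tag{2}$$
Call a set of candidates *admissible* if its size plus the number of kept balls it misses is at most $k$. Remove from such a set its heaviest member in each ball. At most $k-k_0$ members remain, and none is the heaviest candidate of a ball. So the set $U$ of labels chosen by Select is at least as heavy as any admissible set.

Let $G$ be the set of good labels outside $J$. By (2), every ball missed by $G$ contains some $o_i$ with $i\notin G$. Thus $G$ is admissible, and
$$\sum_{i\in G\setminus U}M_i\le4\sum_{i\in G\setminus U}\tau_i\le4\sum_{i\notin G}\tau_i.$$
Labels in $G\cap U$ cost at most $\varphi_i+\Lambda_i$, and labels outside $G\cup J$ have $M_i+\tau_i\le\Lambda_i$. Summing gives the lemma. ■

This already handles small prices.

**Lemma 3.2** *If $kf\le\mathrm{OPT}$, then* OneCenter *on the raw weights, followed by* Select *with $z_x=x$, has expected cost $(1+O(\delta))\mathrm{OPT}$.*

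**Proof** Given $\pi$, each label has an instance with $Q=\emptyset$, and $\sum_iV_i\le25\,\mathrm{mass}(P)/\gamma^2\lesssim\mathrm{OPT}/\gamma^2$. Over the choice of $\pi$, $\mathbb E\,\mathrm{bias}_i=4\varphi_i/n_i$. By Kolmogorov's maximal inequality, instance $i$ is unbalanced with probability $O(1/n_i)$. Since $\sum_iM_i\le2\,\mathrm{OPT}$, Theorem 2.3 gives $\mathbb E\sum_i\Lambda_i\lesssim\delta\,\mathrm{OPT}$. Apply Lemma 3.1 with $J=\emptyset$. ■

## 4. Uniform Stochastic Noise Model

**Theorem 4.1** *Let $O_1,\dots,O_k$ be an optimal partition of $P$ with $|O_i|\ge s$ for all $i$, and let the labels follow the uniform stochastic noise model with $\gamma=1-\varepsilon>0$. There is an algorithm running in time $\mathrm{poly}(n,d)$ that outputs a set $C$ of at most $k$ centers with*
$$\mathbb E\,\mathrm{cost}(P,C)\le\Big(1+O\Big(\frac1{\gamma^2s}\Big)\Big)\mathrm{OPT}.$$
*For every integer $R\ge1$, cost $(1+O(R^2/(\gamma^2s)))\mathrm{OPT}$ can be achieved with probability at least $1-2^{-R}$ in time $R\cdot\mathrm{poly}(n,d)$. The randomness is that of the labels and of the algorithm.*

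The remaining case is $kf>\mathrm{OPT}$, where $\mathrm{mass}(P)$ may be far larger than OPT.

Call $a\in P$ *dense* if at least $\max\{s/2,\ f/(16\rho(a)^2)\}$ points lie within $\rho(a)/100$ of $a$. Among the sets $\{p\in P:\|p-a\|\le\rho(a)/20\}$ with $a$ dense, choose a maximal disjoint family. Its members are the *cores*.

For the core $T$ around $a$, let $\rho_T=\rho(a)$, let $\mu_T$ be its centroid, and let $\sigma_T^2=\mathrm{cost}(T,\mu_T)/|T|$. The core is *tight* if $\sigma_T\le\delta^2\rho_T$. For $p\in T$ put $\theta_p=(\|p-\mu_T\|+\sigma_T)/\rho_T\le1$. Set $y_p=\sqrt{\theta_p}/|T|$ if $p$ lies in a tight core $T$, and $y_p=0$ otherwise. None of this depends on the labels.

In the following algorithm, $\alpha$ and $\beta$ are small absolute constants fixed in Appendix C.

**Algorithm 1.**

1. Compute $\hat x_{T,i}=\frac1{|T|}\sum_{p\in T}w^0_{p,i}$ for all cores and labels. A label maximizing $\hat x_{T,i}$ is the *leader* of $T$, provided that the maximum is at least $3/4$.
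2. A core $T$ with leader $i$ is *confirmed* if $\hat Z_{T,i}:=\sum_{p\notin T}w^0_{p,i}\min\{1,\rho(p)/\rho_T\}\le\beta|T|$. A core is *frozen* if it is tight or confirmed. A tight core without a leader is an *orphan*.
3. Let $L$ be the set of labels $i$ with $\hat Y_i:=\sum_py_pw^0_{p,i}\ge\alpha$.
4. Labels in $L$ keep their raw weights. For $i\notin L$ and $p$ in a frozen core $T$, overwrite $w^1_{p,i},\dots,w^4_{p,i}$ by $1$ if $i$ leads $T$, and by $0$ otherwise.
5. Run OneCenter for each label, and obtain $C_1$ from Select. The default $z_x$ is a core centroid within $3\rho(x)$ of $x$, chosen without looking at the labels, or $x$ if there is none.
6. For each orphan let $g_T=(\mathrm{cost}(T,C_1)-\mathrm{cost}(T,\mu_T))_+$. Output $C_1$ together with the centroids of the (at most) $k-|C_1|$ orphans of largest $g_T$.

The set $L$ protects clusters that consist largely of fragments of tight cores, since freezing could erase them.

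**Lemma 4.2** *If $kf>\mathrm{OPT}$, there is an event $\mathcal G$ of probability $1-O(\delta)$ such that the output $C$ of Algorithm 1 satisfies $\mathbb E[\mathbf 1_{\mathcal G}(\mathrm{cost}(P,C)-\mathrm{OPT})]\lesssim\delta\,\mathrm{OPT}$.*

We prove this in Appendix C.

**Proof of Theorem 4.1** Let $f^*=n_i\|o_i-o_j\|^2$, and let $p\in O_i$, $q\in O_j$ be a farthest pair. Then $\|o_i-o_j\|\le\|p-q\|\le3\sqrt{f^*}$ by Lemma 2.1(c), so $\|p-q\|^2/9\le f^*\le n\|p-q\|^2$. Thus $O(n^2\log n)$ guesses include a valid $f$. We can also try every $s\le n$.

For each guess we run both algorithms. We return the cheapest solution with at most $k$ centers among these and the constant-factor solution. The latter bounds the contribution of the complement of $\mathcal G$ by $O(\delta)\mathrm{OPT}$. Lemmas 3.2 and 4.2 now give the first claim.

For the second claim, draw an independent uniform permutation $\sigma_p$ of $[R]$ for each point. Run $r$ sees $\ell(p)$ if $\sigma_p(r)=1$, and a fresh uniform label otherwise. Each run on its own follows the model with parameter $\gamma/R$. By Markov's inequality, it exceeds the stated cost with probability at most $1/4$.

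Given the permutations, the runs are independent, and the failure probability $F_r$ of run $r$ depends only on $(\sigma_p(r))_p$. Carlen, Lieb and Loss (2006, inequality (1.4)) proved that
$$\mathbb E\prod_rg_r(\sigma(r))\le\prod_r\big(\mathbb E\,g_r(\sigma(r))^2\big)^{1/2}$$
for a uniform permutation $\sigma$ and nonnegative functions $g_r$. Applying this to one point at a time gives $\mathbb E\prod_rF_r\le\prod_r(\mathbb E F_r^2)^{1/2}\le2^{-R}$. We return the best run. ■

## Appendix A. Basic Results

For independent mean-zero random vectors $\xi_p$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_p\xi_p\Big\|^4\le3\Big(\sum_p\mathbb E\|\xi_p\|^2\Big)^2+\sum_p\mathbb E\|\xi_p\|^4.\tag{3}$$
For independent mean-zero scalars $\xi_p\le a$ of total variance at most $v$, the inequalities of Bernstein and Bennett give, respectively,
$$\Pr\Big[\sum\xi_p\ge x\Big]\le e^{-x^2/(2v+ax)}\qquad\text{and}\qquad\Pr\Big[\sum\xi_p\ge x\Big]\le(1+ax/v)^{-x/(2a)}.$$

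**Proof of Lemma 2.1** Let $i$ attain $f^*$. Closing $o_i$ and sending $O_i$ to the center nearest to $o_i$ increases the cost by $f^*$, and every point of $O_i$ contributes a nonnegative part of this increase. Now open a center at $x$ and send to it the points with $\|p-x\|<\mathrm{dist}(p)$. Optimality gives
$$\sum_p\big(\mathrm{dist}(p)^2-\|p-x\|^2\big)_+\le f^*\qquad\text{for all }x.\tag{4}$$

(a) Let $\mu$ be the $m$-weighted mean. By (4),
$$W\|\mu-o_i\|^2=\sum_pm_p\big(\|p-o_i\|^2-\|p-\mu\|^2\big)\le5\Delta_i(Q)+5f.$$

(b) Moving $Q$ to $o_i$ adds $\Delta_i(Q)$ to the cost. Recentering then saves $\|\sum_Q(q-o_i)\|^2/(n_i+|Q|)$. The saving cannot exceed the increase.

(c) Moving $x$ by $h$ and increasing the radius by $h$ decreases no term of the sum defining $\rho$. So $\rho$ is 1-Lipschitz. If $\mathrm{dist}(x)>2\rho(x)$, then all points within $\rho(x)$ of $x$ have $\mathrm{dist}(p)>\rho(x)$, contradicting (4). The other bounds follow from the definition of $\rho$ and from (4) with $x=p$.

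(d) If $\rho(o_i)\ge D_i/2$, then $M_i\ge f^*/4\ge f/8$. Otherwise only $O_i$ contributes to the sum defining $\rho(o_i)$, and $M_i\ge f$. Restricting that sum to $O_i$ always gives $f\ge M_i-\varphi_i$. Finally, $\mathrm{mass}(O_i)\le2M_i+2\varphi_i$ because $\rho$ is 1-Lipschitz. ■

## Appendix B. Details of Center Estimation (proof of Theorem 2.3)

### B.1. Our algorithm

Let $A=128\cdot600$ and $K=84A$. A *scale* is a number $h=2^{-j}\sqrt f\ge\sqrt{f/n}/8$ with $j\ge0$ an integer. Put $\hat N(h)=\sum_{\rho(p)\ge h}w_p^1$.

The subroutine $\mathrm{Mean}_b(z,h)$ forms
$$R=\{p:\rho(p)\ge h,\ \|p-z\|\le K\rho(p)\},\qquad\hat n=\sum_{p\in R}w_p^b,$$
and returns $z'=\sum_{p\in R}w_p^b\,p/\hat n$. It fails if $\hat n\le0$.

**Algorithm 2** (OneCenter). For each $\tau=2^jf$ with $1/16\le2^j\le16n$, do the following, abandoning $\tau$ if a step fails.

1. Let $h_0$ be the smallest scale with $\hat N(h_0)h_0^2\ge\tau/A$. Let $h_1$ be the largest scale with $\hat N(h_1)\ge\hat N(h_0)/2$.
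2. Let $c_0\in P$ maximize $\sum_{h_0\le\rho(p)<2h_1}w_p^2\exp(-\|p-c_0\|^2/(20h_1)^2)$.
3. Let $c_1=\mathrm{Mean}_3(c_0,h_1)$.
4. Let $c=\mathrm{Mean}_4(c_1,h_0)$, with count $\hat n$. *Accept* $\tau$ if
$$\hat n\ge s/2,\qquad\hat nh_0^2\ge\tau/(2A),\qquad\|c-c_1\|\le Kh_0,\qquad\hat n\rho(c)^2\ge\tau.$$

Return the largest accepted $\tau$, if any, with its point $c$.

### B.2. The noise

Write $o=o_i$, $r=\rho(o)$ and $\xi_p^b=w_p^b-m_p^b$. Every $p\in O^+$ has $\rho(p)\ge r/4$, and $f\le8M$. Let $\kappa>0$ be a constant that is sufficiently small in terms of $K$. We attach an error to each step, equal to zero if the step is not executed.

For Step 1, let $e_1^2=\sum_hh^2(\hat N(h)-\mathbb E\hat N(h))^2$, summed over scales. Since $\sum_{h\le\rho(p)}h^2\le\frac43\rho(p)^2$, we have $\mathbb Ee_1^2\lesssim V$.

For Step 2, the Gaussian kernel is positive semidefinite, so it equals $\langle\Phi(p),\Phi(c_0)\rangle$ for unit vectors $\Phi(\cdot)$. Let $e_2(\tau)=h_0\|\sum\xi_p^2\Phi(p)\|$, summed over the points used in that step. The objective is within $e_2(\tau)/h_0$ of its mean at all points simultaneously. Conditioning on batch 1 shows that $\mathbb Ee_2(\tau)^2\le V$.

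For $b=3,4$, let $e_b(\tau)=\|\sum_{p\in R}\xi_p^b\,(p-z,\,h)\|$, with the norm taken in $\mathbb R^{d+1}$. Then for every $y$,
$$\Big|\hat n-\sum_Rm_p^b\Big|\le\frac{e_b}h,\qquad\Big\|\hat n(z'-y)-\sum_Rm_p^b(p-y)\Big\|\le e_b\Big(1+\frac{\|z-y\|}h\Big).\tag{5}$$
On $R$ we have $\|(p-z,h)\|\lesssim\rho(p)\le\sqrt f$. Conditioning on earlier batches and using (3) gives $\mathbb Ee_b(\tau)^2\lesssim V$ and $\mathbb Ee_b(\tau)^4\lesssim V^2+Vf/\gamma^2$.

Let $\tau'$ be the largest $\tau$ with $e_4(\tau)>\kappa\sqrt{\tau s}$, or $0$ if there is none. The values of $\tau$ form a geometric sequence starting at $f/16$, so Markov's inequality gives
$$\mathbb E\tau'\lesssim\frac Vs+\sum_{\tau>V/s}\frac{V^2+Vf/\gamma^2}{\tau s^2}\lesssim\frac Vs.\tag{6}$$

### B.3. Bounding the weight

Suppose $\tau$ is accepted and $e_4(\tau)\le\kappa\sqrt{\tau s}$. The first two acceptance conditions give $\hat nh_0\ge\sqrt{\tau s/(4A)}\ge2e_4$. Hence $W=\sum_Rm_p^4$ satisfies $s/4\le\hat n/2\le W\le5N$, and
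$$\tau\le2A\hat nh_0^2\le4A\sum_pm_p^4\rho(p)^2.$$
By (5) with $y=c$, we have $\|\sum_Rm_p^4(p-c)\|\le(1+K)e_4$. With Lemma 2.1(a), this yields
$$\rho(c)\le r+\|c-o\|\le r+\sqrt{5(f+\Delta)/W}+(1+K)e_4/W.$$
Therefore $\tau\le2W\rho(c)^2\le30(M+f+\Delta)+24(1+K)^2\kappa^2\tau$, and so
$$\tau\le60(9M+\Delta).\tag{7}$$
Every other accepted value is at most $\tau'$. Together with (6), this proves part (a).

### B.4. Balanced instances

By part (a), we may assume $\Delta\le M$ and $\mathrm{bias}\le\kappa M$. Let $e$ be the largest of $e_1$ and the errors of the $O(1)$ values $\tau\in(M/4,600M]$. Then $\mathbb Ee^2\lesssim V$. Suppose that $e\le\kappa Nr$, and fix such a $\tau$.

*Step 1.* The scale $h\in(r/8,r/4]$ has $\hat N(h)\ge N/2$, so $\hat N(h)h^2\ge M/128\ge\tau/A$. Thus $h_0\le r/4$. Also
$$M/(4A)\le\hat N(h_0)h_0^2\le1.01Nh_0^2+eh_0\le Nrh_0,$$
so $h_0\ge r/(4A)$ and $e/h_0\le N/100$.

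At every scale $h\ge h_0$, therefore, $\hat N(h)$ is within $0.02N$ of $|\{p\in O^+:\rho(p)\ge h\}|$. It follows that
$$O^{\rm low}=\{p\in O^+:\rho(p)<2h_1\}\quad\text{and}\quad O^{\rm high}=\{p\in O^+:\rho(p)\ge h_1\}$$
each have at least $0.47N$ points. By balance, each has $m^b$-weight at least $0.45N$ for every $b$.

*Step 2.* Only $O^{\rm low}$ contributes to the mean of the objective, and it lies within $6h_1$ of $o$. At a point of $O^{\rm low}$, all its kernel values are at least $\exp(-0.36)>2/3$. At distance more than $46h_1$ from $o$, they are below $\exp(-4)<0.02$. The noise is at most $N/100$, so $\|c_0-o\|\le46h_1$.

*Step 3.* Points of $O^{\rm high}$ satisfy $\|p-c_0\|\le49\rho(p)$. So $R\cap O^+=O^{\rm high}$ and $\hat n\ge0.44N$. Lemma 2.1(a) gives $\|\sum_Rm_p^3(p-o)\|\le\sqrt{5.05N\cdot9M}\le7Nr$. By (5) with $y=o$, we get $\|c_1-o\|\le20r$.

*Step 4.* Points of $O^+$ satisfy $\|p-c_1\|\le83\rho(p)$ and $\rho(p)\ge h_0$. So $R\supseteq O^+$ and $\hat n\ge0.98N$. By (5),
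$$\|c-o\|\le\frac{\sqrt{N\cdot\mathrm{bias}}+(1+80A)e}{0.98N}\le\frac r{10}.\tag{8}$$
The first three acceptance conditions hold, since $\hat n\ge\max\{s,\hat N(h_0)\}/2$ and $\|c-c_1\|\le21r\le Kh_0$. Moreover $\hat n\rho(c)^2\ge M/2$. The algorithm tries a value $\tau\in(M/4,M/2]$, because $f/8\le M\le16nf$, and this value is accepted.

If also $\tau'\le600M$, then by (7) the returned $\tau$ lies in $(M/4,600M]$. The label is then good, and (8) gives $\Lambda\lesssim\mathrm{bias}+e^2/N$.

In the remaining cases, $e>\kappa Nr$ or $\tau'>600M$, so $M\lesssim e^2/N+\tau'$. By (7), $\Lambda\le M+\tau\lesssim e^2/N+\tau'$. Taking expectations and using (6) and $N\ge s$ proves part (b). ■

## Appendix C. Analysis of Algorithm 1 (proof of Lemma 4.2)

Let $t=\mathrm{OPT}/f<k$. By Lemma 2.1(d), $\mathrm{mass}(P)\le6kf$. A label $i$ is *cheap* if $\varphi_i\le\chi f$. We first fix $\alpha$ and $\beta$, then take the constant $\chi$ sufficiently small, and finally take $\delta$ sufficiently small. There are $O(t)$ labels that are not cheap, and each of them has $M_i\lesssim\varphi_i$.

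### C.1. Geometry of cores

By construction, a core $T$ has diameter at most $\rho_T/10$, and
$$|T|\ge s/2,\qquad f/16\le|T|\rho_T^2\le1.01f,\qquad0.95\rho_T\le\rho(p)\le1.05\rho_T\quad(p\in T).$$
So $\mathrm{mass}(T)=\Theta(f)$, and there are $O(k)$ cores. A point $p\in O_i$ has $\rho(o_i)\le3\rho(p)$, and hence $\rho(p)^2\ge f/(72n_i)$. Consequently,
$$T\cap O_i\ne\emptyset\ \Longrightarrow\ n_i\ge|T|/81\ \text{ and }\ \|q-o_i\|\le2.2\rho_T\le3\rho(q)\text{ for all }q\in T.\tag{9}$$

**Lemma C.1** *Each cheap cluster $O_i$ contains a core $T_i$ that lies within $\rho(o_i)/10$ of $o_i$ and satisfies $|O_i\setminus T_i|\lesssim\chi n_i$ and $\mathrm{mass}(O_i\setminus T_i)\lesssim\varphi_i$. The implied constants do not depend on $\chi$.*

**Proof** Let $r=\rho(o_i)$. We have $D_i^2\ge f/(2n_i)\ge r^2/(2+2\chi)$, so all points within $r/3$ of $o_i$ belong to $O_i$. Let $I$ be the set of points within $r/300$ of $o_i$. Then $|O_i\setminus I|\lesssim\chi f/r^2\lesssim\chi n_i$.

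Any $a\in I$ is dense, because $I$ lies within $\rho(a)/100$ of $a$. By maximality, some core $T_i$, around a point $a'$, contains a point within $\rho(a)/20$ of $a$. The Lipschitz property gives $\|a'-o_i\|\le0.11r$, so $T_i\subseteq O_i$.

At least $f/(20r^2)>|O_i\setminus I|$ points lie within $\rho(a')/100$ of $a'$, so one of them is in $I$. Hence $\|a'-o_i\|\le0.015r$. Thus $T_i$ contains $I$ and lies within $r/10$ of $o_i$. Finally, $\rho(p)\le301\|p-o_i\|$ for $p\notin I$. ■

We call the cores $T_i$ *principal* and the others *stray*. The mass outside principal cores is $O(\mathrm{OPT})$, so there are $O(t)$ stray cores, and $\sum_T\mathrm{cost}(T,\mu_T)\lesssim\mathrm{OPT}$. The average of $\theta_p^2$ over $T$ is at most $4\sigma_T^2/\rho_T^2$. Therefore
$$\sum_T\sum_{p\in T}\frac{\theta_p^2}{|T|}\lesssim t,\qquad\text{and}\qquad\sum_{p\in T}y_p\le2\delta\ \text{ for every core }T.\tag{10}$$

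Let $x_{T,i}=|T\cap O_i|/|T|$. The next lemma says that only very large clusters can split a tight core.

**Lemma C.2** *There is an absolute constant $H$ such that, if $p\in T\cap O_i$ and $x_{T,i}\le0.9$, then $1/n_i\le H\sqrt{\theta_p}/|T|$.*

**Proof** Let $Q=\{q\in T\setminus O_i:\|q-\mu_T\|\le5\sigma_T\}$. Then $|Q|\ge0.06|T|$, and $Q$ lies within $v=5\theta_p\rho_T$ of $p$. Put $u=\|p-o_i\|+v$ and $\zeta=|Q|/(n_i+|Q|)$.

Any $q\in Q$ gives $D_i\le2\|q-o_i\|\le2u$. Thus $f\le8n_iu^2$ and $\zeta\le9u^2/\rho_T^2$.

Each $q\in Q$ has $u-2v\le\mathrm{dist}(q)\le\|q-o_i\|\le u$, so $\Delta_i(Q)\le4uv|Q|$. The centroid of $Q$ is at distance at least $u-2v$ from $o_i$. Lemma 2.1(b) gives $\zeta(u-2v)_+^2\le4uv$. Hence $\zeta\le16v/u$ when $v\le u/4$, and this is trivial otherwise.

Multiplying the first bound by the square of the second gives $\zeta^3\lesssim\theta_p^2$. By (9), $|T|/n_i\lesssim\zeta\lesssim\theta_p^{2/3}\le\sqrt{\theta_p}$. ■

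We set $\alpha=1/(4000H)$. Let $Z_{T,i}=\mathbb E\hat Z_{T,i}$ and $Y_i=\mathbb E\hat Y_i=\sum_{p\in O_i}y_p$.

**Lemma C.3** *For a small enough absolute constant $\beta$, if $x_{T,i}\ge1/2$ and $Z_{T,i}\le2\beta|T|$, then $T\subseteq O_i$ and $|T|>n_i/2$.*

**Proof** Let $h=|O_i\setminus T|$. Each $p\in O_i$ has $\rho(p)/\rho_T\gtrsim\sqrt{|T|/n_i}$, so $Z_{T,i}\gtrsim h\sqrt{|T|/(|T|+h)}$. This forces $h\lesssim\beta|T|$. In particular $n_i\le1.1|T|$, and $D_i\ge\sqrt{f/(2n_i)}\ge0.6\rho_T$.

By Lemma 2.1(a),
$$\Big\|\sum_{O_i\cap T}(p-o_i)\Big\|=\Big\|\sum_{O_i\setminus T}(p-o_i)\Big\|\le\sqrt{5hf}.$$
So the centroid of $O_i\cap T$ is within $O(\sqrt\beta)\rho_T$ of $o_i$. All of $T$ is then within $(0.1+O(\sqrt\beta))\rho_T<D_i/2$ of $o_i$. ■

### C.2. Reliability of the tests

Let $\mathcal G$ be the event that $\hat x_{T,j}<3/4$ whenever $T\cap O_j=\emptyset$. Write $\mathbb E'X=\mathbb E[\mathbf 1_{\mathcal G}X]$.

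A principal core is *faulty* if it is not frozen. A stray core is *faulty* if $|\hat x_{T,i}-x_{T,i}|>0.1$ for some $i$, or if it is confirmed and the conclusion of Lemma C.3 fails for its leader. Let $n_{\rm f}$ be the number of faulty cores.

**Lemma C.4**

- *(a) $\Pr[\mathcal G]\ge1-O(\delta)$.*
- *(b) Each principal core is an orphan with probability $O(\delta)$, and $\mathbb E'n_{\rm f}\lesssim\delta t$.*
- *(c) The expected number of cheap labels in $L$ is $O(\delta t)$. Hence $\mathbb E|L|\lesssim t$.*
- *(d) If $Y_i\ge2\alpha$, then $i$ is not cheap and $\Pr[i\notin L]\lesssim\delta$.*

**Proof** (a) If $T\cap O_j=\emptyset$, then (1) and Bennett's inequality give
$$\Pr[\hat x_{T,j}\ge3/4]\le(1+3\gamma k/4)^{-3\gamma|T|/40}\le(1+3k/4)^{-3/(80\delta)}.$$
Here we used $1+\gamma y\ge(1+y)^\gamma$ and $\gamma^2|T|\ge1/(2\delta)$. The sum over the $O(k^2)$ pairs is $O(\delta)$.

(b) By (1),
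$$\mathrm{Var}\,\hat Z_{T,i}\le\frac5{\gamma^2}\Big(Z_{T,i}+\frac{\mathrm{mass}(P)}{k\rho_T^2}\Big)\lesssim\frac{Z_{T,i}+|T|}{\gamma^2}.$$
Bernstein's inequality gives
$$\Pr\big[|\hat Z_{T,i}-Z_{T,i}|\ge\tfrac12\max\{Z_{T,i},\beta|T|\}\big]\le2e^{-\Omega(1/\delta)}.\tag{11}$$

A principal core $T=T_i$ has $x_{T,i}=1$ and $Z_{T,i}\le|O_i\setminus T|\le\beta|T|/2$. By Bernstein's inequality and (11), both $\hat x_{T,i}\ge3/4$ and $\hat Z_{T,i}\le\beta|T|$ hold except with probability $O(e^{-\Omega(1/\delta)})\lesssim\delta^5$. In that case $T$ has a leader, and on $\mathcal G$ it is confirmed. If $T_i$ is not tight, then $\varphi_i\ge\delta^4f/16$, so there are $O(t/\delta^4)$ such cores. Principal cores therefore contribute $O(\delta t)$ to $\mathbb E'n_{\rm f}$.

For a stray core, $\sum_i\mathrm{Var}\,\hat x_{T,i}\le10\delta$. So all its estimates are within $0.1$ except with probability $O(\delta)$. When they are, only the unique label with $x_{T,i}\ge0.65$, if there is one, can lead. If the conclusion of Lemma C.3 fails for this label, then $Z_{T,i}>2\beta|T|$, and (11) bounds the probability of confirmation. Each of the $O(t)$ stray cores is thus faulty with probability $O(\delta)$.

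(c) Write $T(p)$ for the core containing $p$, and let sums range over points of tight cores. Note that $1/|T(p)|\lesssim\rho(p)^2/f$. For cheap $i$, Lemma C.1 and (10) give $Y_i\le2\delta+O(\chi)\le\alpha/2$. Also $\sum_p\lambda_{p,i}/|T(p)|\lesssim1$. By Cauchy–Schwarz,
$$(\mathrm{Var}\,\hat Y_i)^2\lesssim\Big(\delta\sum_p\frac{\lambda_{p,i}\theta_p}{|T(p)|}\Big)^2\lesssim\delta^2\sum_p\frac{\lambda_{p,i}\theta_p^2}{|T(p)|}.$$
The fourth central moments of the summands of $\hat Y_i$ total $O(\sum_p\lambda_{p,i}\theta_p^2/(\gamma|T(p)|)^4)$, which obeys the same bound. By (3) and (10), $\sum_{i\text{ cheap}}\mathbb E(\hat Y_i-Y_i)^4\lesssim\delta^2t$. Now apply Markov's inequality.

(d) We just showed that cheap labels have $Y_i\le\alpha/2$. Since $y_p\le2/s$ and $\sum_py_p\lesssim k$, we have $\mathrm{Var}\,\hat Y_i\lesssim\delta(Y_i+1)$. Now apply Chebyshev's inequality. ■

### C.3. Putting things together

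Condition on $\pi$ and on the labels of batch 0, and assume $\mathcal G$. For $i\notin L$, let $Q_i$ consist of the points outside $O_i$ in frozen cores led by $i$. For $i\in L$, let $Q_i=\emptyset$. By (9), each label has an instance in the sense of Definition 2.2. We take $V_i=25\gamma^{-2}\sum_p\lambda_{p,i}\rho(p)^2$, summed over the points whose weights for $i$ were not overwritten.

Let $J$ be the set of cheap labels $i\notin L$ for which $T_i$ is an orphan. By Lemma C.4(b),
$$\mathbb E'\sum_{i\in J}\varphi_i\lesssim\delta\,\mathrm{OPT}.\tag{12}$$
We now bound the terms of Theorem 2.3 in turn.

**Bounding the variances.** Points outside frozen cores have mass $O(\mathrm{OPT}+fn_{\rm f})$. A label in $L$ has $V_i\lesssim(f+\varphi_i)/\gamma^2$. Using $\sum_i\lambda_{p,i}=1$ and Lemma C.4, we get $\mathbb E'\sum_iV_i/s\lesssim\delta\,\mathrm{OPT}$.

**Bounding $\Delta_i(Q_i)$.** A faulty core contributes $O(f)$, by (9). Any other core $T$ that meets $Q_i$ is stray and tight, and has $x_{T,i}\ge0.65$. So it contains a point $p\in O_i$ within $2\sigma_T$ of $\mu_T$. Since $\|q-o_i\|-\mathrm{dist}(q)\le2\|q-p\|$, this core contributes $O(|T|\sigma_T\rho_T)\lesssim\delta^2f$. Hence $\mathbb E'\sum_i\Delta_i(Q_i)\lesssim\delta\,\mathrm{OPT}$.

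**Bounding the bias.** Let $S_i$ be the set of points of $O_i$ in tight cores with $x_{T,i}\le0.9$. Such cores are stray. By Lemma C.2 and (10),
$$|S_i|/n_i\le HY_i,\qquad\sum_i|S_i|/n_i\lesssim\delta t.\tag{13}$$
Let $S_i'$ be the set of points of $O_i$ in faulty cores. By (9), $\sum_i|S_i'|/n_i\lesssim n_{\rm f}$. Put $X_i=S_i\cup S_i'$ for $i\notin L$, and $X_i=\emptyset$ for $i\in L$.

For $F\subseteq P$, let $\bar m_p^{b,F}$ equal $1$ on $F$ and $5\cdot\mathbf 1[\pi(p)=b]$ elsewhere. We claim that for $i\notin J$, the means $m^b$ agree on $O_i\setminus X_i$ with $\bar m^{b,F}$, where $F$ is one of three sets that depend on neither $\pi$ nor the labels:

- $F=\emptyset$, if $i\in L$;
- the union of the tight cores and the core containing more than half of $O_i$, if $i\notin L$ and that core exists and is frozen;
- the union of the tight cores, otherwise.

To verify this, let $i\notin L\cup J$, and let $T$ be a frozen core meeting $O_i\setminus X_i$. If $T$ is principal, it is $T_i$ and is not an orphan, so $i$ leads it. If $T$ is stray and confirmed, it lies inside its leader's cluster and holds more than half of it. If $T$ is stray and tight, then $x_{T,i}>0.9$, so $i$ leads it. In each case $i$ leads $T$ and $T\subseteq F$. Since $F$ consists of frozen cores, the claim follows.

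Apply Lemma 2.1(a) to the restrictions of $m^4$ and $\bar m^{4,F}$ to $X_i$, and Lemma 2.1(b) to $Q_i$. This gives
$$\mathrm{bias}_i\lesssim\max_F\frac1{n_i}\Big\|\sum_{p\in O_i}(\bar m_p^{4,F}-1)(p-o_i)\Big\|^2+\frac{f|X_i|}{n_i}+\Delta_i(Q_i).$$
The first term has expectation at most $12\varphi_i/n_i$. Thus $\mathbb E'\sum_{i\notin J}\mathrm{bias}_i\lesssim\delta\,\mathrm{OPT}$.

**Bounding the loss of unbalanced labels.** Suppose the instance of $i\notin J$ is unbalanced. The means equal $1$ on $Q_i$, so $N\le400n_i$, and its parameter $M$ is $O(M_i)$. At least one of the following occurs.

1. $|S_i'|\ge n_i/2000$. Then $M_i\lesssim\mathrm{mass}(S_i')$, and these masses sum to $O(fn_{\rm f})$.
2. $|S_i|\ge n_i/2000$ and $i\notin L$. By (13), $Y_i\ge2\alpha$. By Lemma C.4(d), this has probability $O(\delta)$, and $M_i\lesssim\varphi_i$.
3. For the set $F$ above and some $b,h$, we have $|\sum_{p\in O_i,\,\rho(p)\ge h}(\bar m_p^{b,F}-1)|>n_i/200$.

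In the third case, first suppose that $i$ is not cheap. Then $M_i\lesssim\varphi_i$, and Kolmogorov's inequality, applied to the three possible sets $F$, bounds the probability by $O(1/s)$. Next suppose that $i$ is cheap. If $i\notin L$ and $T_i$ is frozen, then $T_i\subseteq F$ and the sum is at most $4|O_i\setminus T_i|\le n_i/200$, so this case cannot occur. The other cheap labels number $O(\delta t)$ in expectation, by Lemma C.4, and each has $M_i\lesssim f$.

Altogether, the sum of $M$ over unbalanced labels outside $J$ has $\mathbb E'$-value $O(\delta\,\mathrm{OPT})$.

**Bounding the weights of labels in $J$.** For $i\in J$ the means vanish on $T_i$, so
$$\sum_pm_p^4\rho(p)^2\le5\,\mathrm{mass}(O_i\setminus T_i)+\mathrm{mass}(Q_i).$$
A non-faulty core led by $i$ has at least $0.65$ of its points in $O_i\setminus T_i$. The right side is therefore $O(\varphi_i)$, plus $O(f)$ for each faulty core led by $i$.

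Combining these five bounds with Theorem 2.3 and (12), we obtain
$$\mathbb E'\,\Gamma\lesssim\delta\,\mathrm{OPT},\qquad\text{where }\Gamma=\sum_{i\notin J}\Lambda_i+\sum_{i\in J}\tau_i.\tag{14}$$

**Opening the orphans.** Assign a label $i(x)$ to each kept ball as follows. If $z_x$ is the centroid of a principal core $T_i$, let $i(x)=i$. Otherwise let $o_{i(x)}$ be a nearest optimal center to $x$. In both cases $\|o_{i(x)}-x\|\le4\rho(x)$, so different balls receive different labels.

Call $i(x)$ *exceptional* if $z_x$ is the centroid of a stray core. There are $O(t)$ exceptional labels, and they are fixed in advance. So the number $n_{\rm e}$ of exceptional labels in $J$ has $\mathbb E\,n_{\rm e}\lesssim\delta t$.

If $i(x)$ is cheap and not exceptional, then $z_x=\mu_{T_{i(x)}}$. Indeed, a cheap nearest center has the centroid of its principal core within $2.3\rho(x)$ of $x$, so in that case $z_x$ is a core centroid.

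Let $G$ be the set of good labels outside $J$, and let $n_{\rm b}$ be the number of candidates with labels outside $G$. Each has weight at least $f/16$, so $fn_{\rm b}\lesssim\Gamma$. Let $J_0=\{i\in J:\mu_{T_i}\in C_1\}$. By (2), a ball receives its default only if $i(x)\notin G$. Therefore
$$|C_1|\le(|G|+n_{\rm b})+(k-|G|-|J|)+|J_0|+n_{\rm e},$$
that is, $k-|C_1|\ge|J\setminus J_0|-n_{\rm b}-n_{\rm e}$.

We have $g_{T_i}=0$ for $i\in J_0$, and $g_T\lesssim f$ for every orphan, by Lemma 3.1. Step 6 thus reduces the cost by at least $\sum_{i\in J}g_{T_i}-O(f(n_{\rm b}+n_{\rm e}))$. For $i\in J$,
$$\mathrm{cost}(O_i,C_1)-g_{T_i}\le\mathrm{cost}(T_i,\mu_{T_i})+55^2\,\mathrm{mass}(O_i\setminus T_i)\lesssim\varphi_i.$$
Using Lemma 3.1 for the labels outside $J$, we conclude that
$$\mathrm{cost}(P,C)\le\mathrm{OPT}+O\Big(\Gamma+\sum_{i\in J}\varphi_i+fn_{\rm e}\Big).$$
Lemma 4.2 follows from (12), (14) and Lemma C.4(a). ■

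## Appendix D. Hardness Result

**Theorem D.1** *Fix $\eta>0$. Let $\gamma$ be a fixed rational in $(0,1)$, or let $\gamma=1/\lceil s^a\rceil$ for a fixed rational $a\in(0,1/2)$. Suppose a randomized polynomial-time algorithm achieves ratio $1+O((\gamma^2s)^{-1-\eta})$ with probability $2/3$, for all $s$ and all instances with $k=2$ whose labels come from an optimal partition with parts of size at least $s$. Then $\mathrm{NP}=\mathrm{RP}$.*

**Proof** We reduce from 2-coloring a 3-uniform hypergraph $([m],E)$, which is NP-complete (Lovász, 1973). Each color is hidden as the sum of many signs, so that noisy labels reveal almost nothing about it.

*The instance.* Let $u$ be an odd integer, chosen below, and let $N=mu$. Split $x\in\{\pm1\}^N$ into $m$ blocks of length $u$, with sums $z_1,\dots,z_m$. Define
$$\Psi(x)=\sum_jz_j^2+\sum_{e\in E}\Big(\sum_{j\in e}z_j\Big)^2.$$
Every term is an odd square. So $\Psi(x)\ge m+|E|$, with equality exactly when $z\in\{\pm1\}^m$ is a proper coloring.

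Write $\Psi(x)=\text{const}+2\sum_{l<l'}A_{ll'}x_lx_{l'}$, where the $A_{ll'}$ are nonnegative integers. Let $v_1,\dots,v_N$ be the rows of the signed incidence matrix of the multigraph with edge multiplicities $A_{ll'}$. Then $\sum_lv_l=0$, and
$$F(x):=\Big\|\sum_lx_lv_l\Big\|^2=\text{const}-\Psi(x).$$

Let $e_0$ be a new coordinate vector. Put $h=1/(4N)$, $D=\lceil\gamma^{-2}\rceil$ and $W=\sum_l(\|v_l\|^2+h^2)$, so that $F\le2W$. The input consists of $s$ copies of each of the two *anchors* $\pm he_0$, and $D$ copies of each $v_l$. We choose $s$ polynomially large, so that $s/D>16N^2W$ and the algorithm's ratio is at most $1+1/(3W\gamma^2s)$. This is possible because $\gamma^2s\ge s^{\Omega(1)}$ for large $s$.

*The gap.* A vector $x$ defines the partition that puts all copies of $v_l$ with the anchor $x_lhe_0$. If $N_\pm$ counts the entries $\pm1$ of $x$, this partition costs
$$DW-\sum_\pm\frac{D^2\big(F(x)/4+h^2N_\pm^2\big)}{s+DN_\pm}=DW-\frac{D^2}s\Big(\frac{F(x)}2+\mathrm{err}\Big),\qquad|\mathrm{err}|\le\frac1{16}.$$
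Serving both anchors by one center costs at least $2sh^2>2DW\ge2\,\mathrm{OPT}$. So any 2-approximate pair of centers yields, by nearest-center assignment with consistent ties, a vector $x$ of no larger cost. In particular, some $x$ is optimal.

Since $F$ is integral, a vector that does not maximize $F$ costs at least
$$\mathrm{OPT}+\frac{3D^2}{8s}\ge\Big(1+\frac3{8W\gamma^2s}\Big)\mathrm{OPT}.$$
Hence, if the hypergraph is 2-colorable, a successful run yields a proper coloring.

*Simulating the labels.* Assume the hypergraph is 2-colorable, and let $z^*\in\{\pm1\}^m$ be the block sums of an optimal $x$. The cost depends only on the block sums, so every $x$ with block sums $z^*$ is optimal. The algorithm thus succeeds with probability $2/3$ on labels generated from a uniformly random such $x$. We instead generate labels from a uniformly random $x$ with all block sums $+1$, which can be done efficiently. It suffices to show that the two label distributions are within total variation distance $1/6$.

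The $D$ labels on the copies of $v_l$ have one of two distributions, according to $x_l$. Their Bhattacharyya coefficient is $(1-\gamma^2)^{D/2}$. So they share a common component of weight at least $(1-\gamma^2)^D/2\ge\omega$, where $\omega>0$ does not depend on $s$. The labels can therefore be generated from a copy of $x$ in which each entry is erased independently with probability $\omega$.

Consider one block, and condition on the set of erased entries, of size $g$. Under block sum $+1$, let $j$ be the number of erased entries equal to $+1$. The likelihood ratio of the visible entries, for block sum $-1$ against $+1$, is $\binom g{j-1}/\binom gj=j/(g-j+1)$. Distinct entries have $\mathbb E\,x_lx_{l'}=-1/u$, so $\mathbb E(g-2j)^2\le g$. The total variation distance for this block is thus
$$\mathbb E\Big(1-\frac j{g-j+1}\Big)_+\le\frac{2\,\mathbb E|g+1-2j|}{g+1}\le\frac4{\sqrt{g+1}}.$$
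Since $g$ is binomial, $\mathbb E[1/(g+1)]\le1/(\omega u)$. The distance over all blocks is at most $4m/\sqrt{\omega u}$, which is at most $1/6$ for $u\ge(24m)^2/\omega$.

We therefore find a proper coloring with probability at least $1/2$ whenever one exists, and we can verify it. ■

Repeated points are not essential in this construction. Giving each point a private coordinate of tiny length $\nu$ adds exactly $(n-2)\nu^2$ to the cost of every partition into two nonempty parts, so the optimal partitions are unchanged and the gap persists.
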